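# Closed-Form Solutions of Generalized Moment Problems: a Complete Classification for the Newsvendor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-form bounds such as Scarf's are among the most used results on moment problems, but it has not been known which moment information admits one. We settle this question for the newsvendor objective, given the mean and further analytic moments that form an extended complete Chebyshev system. A formula may use radicals, logarithms, integrals and arbitrary entire functions. Such a formula exists on every bounded support in exactly two situations. Either there are two moments, and the moment curve lies on a conic, a cuspidal cubic, or the graph of a cubic divided by a quadratic; or there are three, and it lies on a twisted cubic. The 1st and $t$-th moment problem on $[0,\infty)$, with $t>1$, has a closed form only for $t=3/2$, $2$ and $3$. The 1st and exponential moment problem has none, and it cannot be solved with the Lambert function either. The main tool is a necessary condition valid for arbitrary measurable data: when the optimal supports span hyperplanes, a nonaffine closed form forces these hyperplanes to lie on an algebraic curve of degree at most four.

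## 1. Introduction

A generalized moment problem asks for the largest value of $\mathbb E[g(X)]$ when the expectations $\mathbb E[h_i(X)]=m_i$, $i=1,\dots,n$, are prescribed. Its best-known instance in operations research has the newsvendor objective $g(x)=(x-q)_+$. Given the mean and variance, Scarf (1958) expressed the optimal value with one square root. Much effort has since gone into finding similar formulas under other moment information.

Guo, He, Jiang and Wang (2022) made this effort systematic. They reduce a moment problem to a square nonlinear system that every analytical solution must satisfy. For the mean together with a $t$-th or an exponential moment, they solve the system explicitly when $q$ is small. For larger $q$ they reach a scalar equation and suggest that nothing more explicit is available.

Their work leaves the underlying question open: which moment information admits a closed form at all? This paper answers it for the newsvendor model.

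### 1.1 Our Contributions

1. We give a necessary condition for a closed form, the *quartic condition* (Theorem 1). It requires no regularity of the objective or the moment functions.

2. We classify the analytic extended complete Chebyshev systems whose newsvendor bound has a closed form on every bounded support (Theorem 2). The moment functions need not be algebraic or elementary, and their number is arbitrary. Whenever a closed form exists, radicals suffice.

3. We resolve both newsvendor problems of Guo et al. (2022). Their expectation is correct for every exponent $t>1$ other than $3/2$, $2$ and $3$, and we give formulas for $t=3/2$ and $t=3$ (Corollary 1). It is also correct for the exponential moment, even for formulas built with the Lambert function (Theorem 6).

### 1.2 Related Literature

In inventory control, Das et al. (2021) introduce the 1st and $t$-th moment model and solve it for small order quantities. In insurance and finance, Jansen et al. (1986) characterize the extremal distributions for up to four ordinary moments, and Zuluaga et al. (2009) obtain third-order option bounds. In probability, explicit tail bounds appear in Bertsimas and Popescu (2005) and He et al. (2010), and van Eekelen (2024) treats conditional expectations. These works solve particular models. We know of no earlier classification of the solvable ones.

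Galois theory was applied to geometric optimization by Bajaj (1988), and Nie et al. (2010) study the algebraic degree of semidefinite programming. Esterov (2019) classifies the generic sparse polynomial systems that are solvable by radicals. Our systems are neither generic nor, in general, polynomial.

The obstruction in Lemma 1 is due to Arnold and Khovanskii (see Khovanskii 2014). Kanel-Belov et al. (2020) apply it to particular transcendental equations. Lemma 2 extends the classical uniform position argument to curves that are not known to be algebraic. Section 6 uses the theorem of Ax (1971) with a dimension count familiar from Zilber (2005); see also Chow (1999).

### 1.3 Outline and Notations

Section 2 presents the quartic condition and the classification. Sections 3, 4 and 5 treat two, three, and four or more moments. Section 6 treats the Lambert function. The appendix proves Lemmas 1 and 2.

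We write $\mathbf h=(h_1,\dots,h_n)$ and $\mathbf m=(m_1,\dots,m_n)$. Algebraic curves are complex and projective, and "general" means outside a proper algebraic or analytic subset. The tangent line at a point $u$ is $T_u$. The *class* of a plane curve is the degree of its dual curve.

We use the following facts about irreducible curves other than lines.

- **(F1)** The points of a plane curve on a general line are permuted by the full symmetric group as the line varies. The projection of a nonplanar space curve from a general point of itself is birational (Arbarello et al. 1985, Chapter III).
- **(F2)** For all but finitely many points off a plane curve, projection from that point has full symmetric monodromy (Pirola and Schlesinger 2005).
- **(F3)** A general tangent line is tangent at only one point, with multiplicity two, and avoids any prescribed point.

## 2. The Solvability Framework for the Generalized Moment Problem

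### 2.1 The Generalized Moment Problem and the Quartic Condition

For measurable functions on a set $\Omega$, consider the concave function
$$
Z(\mathbf m)=\sup\{\mathbb E[g(X)] : X\in\Omega,\ \mathbb E[\mathbf h(X)]=\mathbf m\}. \tag{GMP}
$$

**Definition 1.** A holomorphic function on a connected open subset of $\mathbb C^r$ is a *closed form* if it ends a finite list of holomorphic functions on that set, each of which is

- a constant or a coordinate;
- an entire function of earlier terms, or the reciprocal of an earlier term; or
- a function whose first partial derivatives are earlier terms.

A real function is *piecewise closed form* if every nonempty open set of data has a nonempty open subset on which it agrees with a closed form.

The definition admits arithmetic, radicals, real powers, logarithms, trigonometric functions and their inverses, the normal distribution function and the gamma function. Derivatives of closed forms, and their restrictions to affine subspaces, are closed forms.

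A set is *thin* if it is a countable union of zero sets of nonzero holomorphic functions on balls. Any path with endpoints outside a thin set can be perturbed to avoid it.

**Lemma 1 (Solvable monodromy).** *A closed form continues analytically along every path that avoids a certain thin set. If finitely many loops permute a finite set of its branches, they generate a solvable permutation group.*

**Lemma 2 (Families of lines).** *Let $F$ be a holomorphic germ, and let $s(x,y)$ be a local solution of $y=sx+F(s)$. If $s$ is a closed form, the graph of $F$ lies on an algebraic curve of degree at most four.*

**Theorem 1 (The quartic condition).** *Suppose that on an open ball $Z$ is a closed form and is not affine. Suppose that each $\mathbf m$ in the ball has a finitely supported optimal distribution whose points $\mathbf h(x_j)$ affinely span a hyperplane $\Pi(\mathbf m)$. Then, near a general point of the ball, these hyperplanes lie on an algebraic curve of degree at most four in the dual projective space.*

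*Proof.* Vary the weights on an optimal support. The difference between $Z$ and the objective is concave and nonnegative, and it vanishes at an interior point of the simplex of weights. It therefore vanishes throughout. So $Z$ is affine, and $\nabla Z$ is constant, on a neighborhood of $\mathbf m$ in $\Pi(\mathbf m)$.

Near a general point, the Hessian consequently has rank one, with kernel parallel to $\Pi(\mathbf m)$. The hyperplanes form an analytic curve $\Gamma$, and their coefficients are closed forms in $\mathbf m$.

Restrict to a general affine plane through this neighborhood. The hyperplanes cut out lines $y=sx+c$, which form a linear projection of $\Gamma$. Either $s$ is constant, or $c=F(s)$ and Lemma 2 applies. Thus an open set of plane projections of $\Gamma$ are algebraic of degree at most four. Hence $\Gamma$ is algebraic, and its degree equals that of a general projection. ∎

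### 2.2 The Framework for the Newsvendor Model

From now on $g(x)=(x-q)_+$, and we write $Z(q,\mathbf m)$. Let $n\ge2$, and let $h_0=1$, $h_1=x$, $h_2,\dots,h_n$ be analytic on an open interval $I$. We assume that the Wronskians of $h_0,\dots,h_j$ have no zero on $I$ for $j\le n$. This is the extended complete Chebyshev condition. It holds for distinct real powers on $(0,\infty)$, for distinct real exponentials, and for any linearly independent analytic functions on a suitable subinterval.

If $P$ is a linear combination of the $h_i$, then $P''$ either vanishes identically or has at most $n-2$ zeros, counted with multiplicity (Karlin and Studden 1966).

The support $\Omega$ is an interval in $I$. We also allow an endpoint of $I$ to which the $h_i$ extend continuously, provided that the distributions under discussion do not use it.

**Theorem 2 (Classification).** *The function $Z$ is piecewise closed form for every support $[a,b]\subset I$ if and only if one of the following holds.*

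1. *$n=2$, and either the graph of $h_2$ lies on a conic or a cuspidal cubic, or $h_2=A/B$ for polynomials with $\deg A\le3$ and $\deg B\le2$.*
2. *$n=3$, and the curve $(x,h_2(x),h_3(x))$ lies on a twisted cubic.*

*In both cases $Z$ is piecewise expressible by radicals.*

Theorem 2 follows from Theorems 3, 4 and 5. We begin with a standard description of the optimal support. The *index* of a set of atoms counts interior points of $\Omega$ twice and endpoints once.

**Lemma 3 (The structure of the optimal support).**

*(a) Let $\lambda,\rho\ge2$ and $\lambda+\rho=n+2$. Take a distribution whose atoms form a left group of index $\lambda$ and a right group of index $\rho$. There are a unique $q$ and a unique combination $P$ such that $P$ vanishes on the left group and $P-(x-q)$ vanishes on the right group, doubly at interior atoms. The distribution is the unique optimum for this $q$ and its own moments. The resulting data $(q,\mathbf m)$ fill an open set, called regime $(\lambda,\rho)$, on which $Z(q,\cdot)$ is nowhere locally affine.*

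*(b) Let $\Omega=[a,b]\subset I$ and $a<q<b$. For feasible $\mathbf m$ outside a null set, either the data lie in one of these regimes or an optimal support has index $n+1$.*

*Proof.* (a) Replace $x-q$ by an unknown affine function $\ell$. There are $n+2$ homogeneous conditions on the $n+3$ coefficients of $(P,\ell)$. A nonzero solution has $P''\not\equiv0$, since otherwise $P=\ell=0$.

Let $u$ be the last left atom and $v$ the first right atom. Rolle's theorem gives $\lambda-2$ zeros of $P''$ below $u$ and $\rho-2$ above $v$, so there are no others. Hence $\ell'=P'(v)-P'(u)\ne0$. This proves uniqueness up to scale, and we normalize $\ell=x-q$.

Now $P$ is strictly convex on $[u,v]$, with tangents $0$ and $\ell$ at the ends, so $u<q<v$. A further zero of $P$ below $u$, or of $P-\ell$ above $v$, would give another zero of $P''$. Thus $P\ge(x-q)_+$ on $\Omega$, with equality only at the atoms. Weak duality gives optimality. The moments determine the weights on these atoms, which gives uniqueness.

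The map from the $n+1$ free positions and weights to $(q,\mathbf m)$ is continuous and injective, so it is open. Finally, $P$ defines a supporting affine function of $Z(q,\cdot)$. If $Z(q,\cdot)$ were locally affine, then $P$ and its contact points would be fixed. There are at most $n$ of them, so they cannot generate an open set of moments.

(b) For interior $\mathbf m$, primal and dual optima exist. A smooth majorant cannot touch $(x-q)_+$ at $q$, and an affine one can touch only at $a$ and $b$. For any other majorant, Rolle's theorem gives $(\lambda-2)_++(\rho-2)_+\le n-2$. Supports of index at most $n$ have at most $n-1$ parameters and produce a null set of moments. ∎

The regimes $(2,2)$, $(3,2)$ and $(3,3)$ have exactly $n$ atoms, so Theorem 1 applies to them. We write $\Gamma_q$ for the curve of hyperplanes. The analysis has three steps.

> 1. Identify a regime and the hyperplanes spanned by its supports.
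> 2. Reduce the problem to an algebraic moment curve.
> 3. Compute the degree, and solve the problem when it is at most four.

| | Two moments | Three moments | Four or more |
|---|---|---|---|
| Step 1 | Lemma 3 | Lemma 3 | Lemma 3 |
| Step 2 | Lemma 4 | Lemma 4 | Lemma 9 |
| Step 3 | Lemmas 5–7 | Lemma 8 | Lemma 10 |

## 3. The two-moment problem in the newsvendor model

### 3.1 Problem formulation and main results

Let $n=2$ and $h=h_2$. In regime $(2,2)$, the optimal atoms $u<v$ are determined by two conditions. The chord between them passes through $\mathbf m$, and their tangents meet on the line $x=q$. The optimal value is
$$
Z=\frac{(v-q)(m_1-u)}{v-u}. \tag{1}
$$

**Theorem 3.** *For any support interval, the following are equivalent:*

1. *$Z$ is a closed form on some nonempty open subset of regime $(2,2)$.*
2. *$Z$ is expressible by radicals in that regime.*
3. *$h$ is one of the functions in Theorem 2(1).*

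*For these functions, $Z$ is piecewise expressible by radicals on every $[a,b]\subset I$.*

In particular, there is no closed form for $e^{tx}$, $\log x$ or $x\log x$.

**Corollary 1.** *Let $\Omega=[0,\infty)$ and $h=x^t$ with $t>1$, and write $m_t=\mathbb E[X^t]$. On the region $q>\frac{t-1}{t}(m_t/m_1)^{1/(t-1)}$, the value has a closed form if and only if $t\in\{3/2,2,3\}$.*

*For $t=3$, put $A=\sqrt{q^2+2qm_1}$. Then*
$$
Z=\frac{m_1-q}{2}+\frac{2\sigma-m_1}{2}\sqrt{\frac{2q-\sigma}{3\sigma}},\qquad
\sigma=\frac q2+A\cos\left(\frac13\arccos\frac{q^3+3q^2m_1-4m_3}{A^3}\right).
$$

*For $t=3/2$, let $\sigma>\sqrt{3q}$ solve the quartic $(\sigma^2-3q)^2+m_{3/2}\,\sigma=3qm_1$. Then (1) holds with $\sqrt u,\sqrt v=\bigl(\sigma\mp\sqrt{12q-3\sigma^2}\bigr)/2$.*

*Proof.* The region is regime $(2,2)$ (Guo et al. 2022, Section 3). For irrational $t$ the graph is transcendental. For $t=j/k$ in lowest terms it has degree $j$, and it is cuspidal when $j=3$. Theorem 3 gives the list.

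For $t=3$, put $\sigma=u+v$. The tangent condition is $uv=\sigma^2-\frac32q\sigma$, and the chord condition becomes
$$2\sigma^3-3q\sigma^2-3qm_1\sigma+2m_3=0.$$
This cubic is positive at $0$ and negative at $3q/2$. Since $uv>0$, the value $\sigma$ is its largest root, which is the displayed one. Substitution in (1) gives $Z$.

For $t=3/2$, put $\sigma=\sqrt u+\sqrt v$. The tangent condition is $\sqrt{uv}=\sigma^2-3q$, and the chord is $\sigma y=3qx-uv$. ∎

### 3.2 Proof of Theorem 3

#### 3.2.1 Reduction to an algebraic curve

We state the first two lemmas in a form that also covers three moments. Let $H$ and $w$ be analytic functions of $\xi$ on an interval, with $H''\ne0$ and $w'\ne0$. Let $\xi^*(u,v)$ be the abscissa at which the tangents to $H$ at $u$ and $v$ meet, and put
$$
\theta(u,v)=w(v)+w'(v)\bigl(\xi^*(u,v)-v\bigr). \tag{2}
$$
For two moments, $H=h$, $w(\xi)=\xi$ and $\theta=q$.

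**Lemma 4 (Algebraicity).** *Suppose that, on an open set of pairs $(u,v)$, the chords of $H$ along each level curve of $\theta$ lie on a curve of degree at most four. Then $H$ and $w$ are algebraic.*

*Proof.* Write the chord as $y=s\xi+c$. Form the Wronskian of the fifteen monomials $s^ic^j$, $i+j\le4$, with respect to $\theta_v\partial_u-\theta_u\partial_v$. It vanishes on an open set, and hence identically. After clearing powers of $v-u$ and $H'(v)-H'(u)$, we obtain, for each fixed $u$, an algebraic differential equation for $(H,w)$ in the variable $v$.

Suppose that $H$ is transcendental. We first construct an analytic family $(H_\varepsilon,w_\varepsilon)$, equal to $(H,w)$ at $\varepsilon=0$, that satisfies every algebraic differential equation of $(H,w)$.

Choose a transcendence basis for the field generated by $\xi$ and all derivatives of $H$ and $w$. Take $\xi$, then a maximal initial segment of $H,H',\dots$, and then one of $w,w',\dots$. If a segment is finite, the next derivative is an algebraic function of the basis elements chosen so far. Near a general point $\xi_0$, this is an analytic differential equation, possibly of order zero for $w$.

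Solve these equations with $H(\xi_0)$ increased by $\varepsilon$. For an infinite segment, take $H_\varepsilon=H+\varepsilon$ or $w_\varepsilon=w$, respectively. Any polynomial differential relation reduces to an algebraic function of the basis that vanishes along $(H,w)$, and therefore vanishes identically. So the family has the required property. Moreover, $\eta=\partial_\varepsilon H_\varepsilon|_{\varepsilon=0}$ is nonzero near $\xi_0$.

The Wronskian identity now holds with $u$ on the original curve and $v$ on the perturbed one. Fix a general $\theta$, and put $\delta=(\theta-w(u))/w'(u)$. The implicit function theorem gives a branch of the level curve with
$$
v=u-\varepsilon\,\frac{\eta+\eta'\delta}{H''\delta}+O(\varepsilon^2),\qquad
H_\varepsilon'(v)-H'(u)=-\varepsilon\,\frac{\eta}{\delta}+O(\varepsilon^2).
$$
The cleared denominators are nonzero for small $\varepsilon\ne0$. The chord depends analytically on $(u,\varepsilon)$ and tends to
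$$
s_0=H'-\frac{H''\eta\,\delta}{\eta+\eta'\delta},\qquad c_0=H-us_0 .
$$
Hence the Wronskian in $u$ of the monomials in $s_0,c_0$ vanishes. These functions are rational in $\theta$, so they are linearly dependent over $\mathbb C(\theta)$. Thus $G(\theta,s_0,c_0)=0$ for an irreducible polynomial $G$.

For fixed $u$, the slope $s_0$ is a Möbius function of $\theta$, and $(s_0,c_0)$ traces the line
$$L_u=\{(s,c):c+us=H(u)\}.$$
Since $H$ is transcendental, these lines are Zariski dense among all lines. By Bertini's theorem, $G$ remains irreducible over a general line. It vanishes on a Möbius graph there, so it has degree one in $\theta$ and degree one in $(s,c)$. The lines $\{G(\theta,\cdot,\cdot)=0\}$ therefore form a pencil.

At $\theta=w(u)$ we have $\partial_u(s_0,c_0)=2H''(u)\,(1,-u)$. So the member of the pencil with $\theta=w(u)$ is $L_u$. This contradicts the density of the $L_u$, and $H$ is algebraic.

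The level curves of $\theta$ are now algebraic. By (2), $(\theta-w)/w'$ is algebraic for an interval of values of $\theta$. Two such values show that $w$ is algebraic. ∎

#### 3.2.2 The degree of the curve of chords

**Lemma 5 (A chord determines its atoms).** *On an irreducible plane curve other than a line, let $q(u,v)$ be the value at $T_u\cap T_v$ of a projective coordinate on $T_v$ that depends rationally on $v$. Let $x(v)$ be the coordinate of $v$ itself. Suppose that $x$ separates the distinct points of the curve on a general tangent. Then, on a general line, $q(u,v)=q(u',v')$ only if $\{u,v\}=\{u',v'\}$.*

*Proof.* By (F1), any such identity persists when the line tends to a general tangent, with any two chosen points merging. If $u$ is one of them, then $T_u\cap T_v$ tends to $v$.

If $v=v'$ and $u\ne u'$, the identity says that three tangents are concurrent. Merge $u$ with $v$. Then $T_u\cap T_v$ tends to $v$ and $T_u\cap T_{u'}$ tends to $u'$, a contradiction.

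If $v\ne v'$, merge $u$ with $u'$, or with $v$ when $u=u'$. The limit gives $x(v)=x(v')$. The points $v$ and $v'$ remain distinct unless the two unordered pairs agree. ∎

Now let the graph of $h$ lie on an irreducible curve $C$ of degree $d$ and class $e$. Let $O$ be the point at infinity of the vertical lines, and let $\mu_p$ be the multiplicity of $C$ at $p$. A branch has *type* $(\alpha,\beta)$ if it has multiplicity $\alpha$ and meets its tangent with multiplicity $\alpha+\beta$. Put
$$
\tau=\sum\min(\alpha\beta',\alpha'\beta),
$$
summed over unordered pairs of branches at $O$ with different tangents.

**Lemma 6 (The degree formula).** *For general $q$, the chords whose end tangents meet on $x=q$ form an irreducible curve $\Gamma_q$. Its degree $N$ satisfies*
$$
2N=(d-1)(2e-d)+\sum_{p\ne O}\mu_p(\mu_p-1)-2\tau. \tag{3}
$$
*If $d\ge3$, then $N\ge e$.*

*Proof.* Let $\ell$ be the line $x=q$. The map $\phi(u)=T_u\cap\ell$ is a projection of the dual curve and has degree $e$. By (F2), the unordered pairs with equal $\phi$ form an irreducible curve. By Lemma 5, it maps birationally onto $\Gamma_q$.

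Choose a general point $M$. Take affine coordinates $(\xi,y)$ in which $M$ is the vertical point at infinity and the line at infinity is otherwise general. Let $y_1,\dots,y_d$ be the branches of $C$ over $\xi$, and write $\ell$ as $y=k\xi+l$. The abscissa of $\phi$ on the $i$-th branch is
$$
\phi_i=\frac{z_i-l}{k-y_i'},\qquad z_i=y_i-\xi y_i'.
$$
The product $\prod_{i\ne j}(y_i-y_j)$ has $d(d-1)$ zeros. The rational function $\prod_{i\ne j}(\phi_i-\phi_j)$ has $e$ poles of order $2(d-1)$, and hence $2e(d-1)$ zeros. We compute the difference $(d-1)(2e-d)$ locally.

Each of the $N$ chords through $M$ contributes $2$, because a general line meets $\Gamma_q$ transversally. Each tangent through $M$ contributes $0$, because both differences vanish to order $1/2$.

At a singular point, moved to the origin, put $o_{ij}=\operatorname{ord}(y_i-y_j)\ge1$. Up to a unit,
$$
\phi_i-\phi_j=(z_i-z_j)(k-y_j')+(z_j-l)(y_i'-y_j').
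$$
Here $\operatorname{ord}(y_i'-y_j')=o_{ij}-1$ and $\operatorname{ord}z_j=1+\beta_j/\alpha_j>1$. Also $\operatorname{ord}(z_i-z_j)\ge o_{ij}$, with equality if $o_{ij}>1$. There are three cases.

- If $p\ne O$, then $l\ne0$ and the order is $o_{ij}-1$. The total contribution is $-\mu_p(\mu_p-1)$.
- If $p=O$ and the tangents agree, then $l=0$ and the order is $o_{ij}$. The contribution is zero.
- If $p=O$ and the tangents differ, then $o_{ij}=1$. For general $k$, the leading terms of $\phi_i$ and $\phi_j$ do not cancel, so the order is $1+\min(\beta_i/\alpha_i,\beta_j/\alpha_j)$. These pairs contribute $2\tau$.

This proves (3).

Finally, let $d\ge3$, so that $e\ge3$. A general point of $C$ is an end of $e-1$ distinct chords in $\Gamma_q$. In particular, $\Gamma_q$ is not a pencil. A third intersection of a general chord with $C$ therefore moves, and gives one more chord through a general point of $C$. It is distinct from the others by Lemma 5. ∎

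For $h=x^{j/k}$ with coprime $j>k\ge1$, formula (3) gives $N=\binom j2+\binom k2$.

**Lemma 7 (The curves with $N\le4$).** *We have $N\le4$ exactly when $C$ is a conic, a cuspidal cubic, or a cubic with a node at $O$.*

*Proof.* For $d\le3$, formula (3) gives the following values.

| Curve | $N$ |
|---|---|
| Conic | 1 |
| Cubic with a cusp at $O$ / elsewhere | 3 / 4 |
| Cubic with a node at $O$ / elsewhere | 4 / 6 |
| Smooth cubic | 9 |

Suppose that $d\ge4$ and $N\le4$. Then $e\in\{3,4\}$ by Lemma 6.

The map $\phi$ takes the value $O$ to order $\alpha+\beta$ on each branch at $O$, so these orders sum to at most $e$. Either there is at most one such branch, or $e=4$ and there are two of type $(1,1)$. In both cases,
$$\tau+\sum_{\text{branches at }O}(\alpha-1)\le e-2.$$

Let $p_g$ be the geometric genus. The Riemann–Hurwitz formula gives $\sum(\alpha-1)=2d-2+2p_g-e$, summed over all branches. Also $\mu_p(\mu_p-1)$ is at least twice the sum of $\alpha-1$ over the branches at $p$. Hence
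$$
N\ge\tfrac12(d-1)(2e-d)+2(d-e)+2p_g .
$$
Riemann–Hurwitz for the dual curve gives $d\le2e-2+2p_g$. If $e=3$, then $d\le6$ and the bound is at least $5$. If $e=4$, it is at least $6$ for $4\le d\le9$, and at least $7$ for $d=10$.

If $e=4$ and $d>10$, then $p_g=3$. The dual quartic is smooth and $d=12$. Each tangent of $C$ belongs to one branch, with $\beta=1$, so $o_{ij}\le3/2$ at every singular point. These orders sum to $d(d-1)-e=128$, which gives $\sum_p\mu_p(\mu_p-1)\ge86$. Since $\mu_O\le3$ and $\tau\le1$, formula (3) gives $2N\ge34$. Every case is contradictory. ∎

#### 3.2.3 Proof of Theorem 3

A cubic is singular at $O$ exactly when it has an equation $yB(x)=A(x)$ with $\deg A\le3$ and $\deg B\le2$. Thus Theorem 1 and Lemmas 4, 6 and 7 show that statement 1 implies statement 3.

Under statement 3, the optimal chord solves an equation of degree $N\le4$ over $\mathbb C(q,\mathbf m)$. Its intersections with $C$ solve an equation of degree at most three. Formula (1) gives statement 2, which implies statement 1.

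By Lemma 3(b), the remaining supports on $[a,b]$ are $\{a,v\}$ and $\{u,b\}$. In each case the chord is known, and we again solve an equation of degree at most three. For $q\notin(a,b)$, the value is affine. ∎

## 4. The three-moment problem in the newsvendor model

### 4.1 Problem formulation and main results

**Theorem 4.** *Let $n=3$. Then $Z$ is piecewise closed form on every $[a,b]\subset I$ if and only if the moment curve lies on a twisted cubic. In that case radicals suffice.*

For power moments $x,x^s,x^t$, the condition says that $0,1,s,t$ form an arithmetic progression in some order.

### 4.2 Proof of Theorem 4

#### 4.2.1 Necessity

Consider regime $(3,2)$, with atoms $a<u<v$. Its hyperplanes pass through $\mathbf h(a)$, so they are chords of the projection $C_a$ of the moment curve from that point. Use the coordinates
$$
\xi=\frac{h_2(x)-h_2(a)}{x-a},\quad H=\frac{h_3(x)-h_3(a)}{x-a},\quad w=\frac1{x-a},\quad \theta=\frac1{q-a}.
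$$
The Chebyshev condition gives $\xi'(x)\ne0$ and $H''(\xi)\ne0$, including at $x=a$.

The function $P/(x-a)$ is a multiple of $H$ minus its tangent at $u$, and it touches $1-w/\theta$ at $v$. Equating the zeros of the two tangent lines at $v$ gives (2). By Theorem 1 and Lemma 4, the moment curve lies on an irreducible nonplanar algebraic curve $C$.

**Lemma 8 (A lower bound for the degree).** *For general $a$ and $q$, we have $\deg\Gamma_q\ge2k+1$, where $k$ is the degree of the projection of $C$ from its tangent line $T_a$.*

*Proof.* By (F1), $C$ and $C_a$ have the same normalization $\widetilde C$. Regard $\theta$ as a rational function on $\widetilde C\times\widetilde C$. By (2), it has a double pole along $V=\{v=a\}$. Its leading coefficient there is a constant multiple of $\xi^*(u,a)-\xi(a)$, which has a simple zero at $u=a$. It has no pole along $\{u=a\}$, so it is not symmetric.

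We check the hypothesis of Lemma 5. The secants that join two points of $C$ with equal $x$ form at most a one-parameter family. Only finitely many are tangent to $C$, and each of the others lies in finitely many tangent planes. Tangent planes form a two-parameter family, so a general one contains none of these secants. For general $a$, the function $x$ therefore separates the points on a general tangent of $C_a$. Lemma 5 and the lack of symmetry show that the chord map is birational on each component of a general fiber of $\theta$.

Blow up $\widetilde C\times\widetilde C$ until both $\theta$ and the chord map are morphisms. Take the Stein factorization of $\theta$, with general fiber $D$. Then $\deg\Gamma_q=D\cdot\mathcal L$, where $\mathcal L$ is the pullback of a line under the chord map. We compute this number on the fiber that contains $V$. All its components contribute nonnegatively.

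The curve $V$ has multiplicity two in this fiber. Otherwise the leading coefficient of $\theta$ along $V$ would be a square, contrary to its simple zero. Also $V\cdot\mathcal L=k$.

Since $v$ is nonconstant on $D$, the special fiber has a component on which $v$ is nonconstant. The chord passes through $v$, so it is nonconstant on that component too. This contributes at least one more to the degree. ∎

The quartic condition now forces $k=1$, so projection from a general tangent $T_a$ is injective on $\widetilde C$.

Suppose that $T_a$ meets $C$ at another point $a'$. By (F3), $a'$ moves with $a$, and $T_{a'}\ne T_a$. Differentiating the incidence $a'\in T_a$ shows that $T_{a'}$ lies in the osculating plane at $a$. The projection then sends both $a$ and $a'$ to that plane, a contradiction.

Hence $T_a$ meets $C$ only at $a$, with multiplicity two, and $\deg C=k+2=3$.

#### 4.2.2 Sufficiency

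Parametrize the twisted cubic by $y$. The span of the $h_i$ consists of the polynomials of degree at most three divided by a fixed one $A(y)$. In particular, $x=B(y)/A(y)$.

The supports of index four are $\{a,u,b\}$ and $\{u,v\}$. The first is found by intersecting a known plane with $C$. The second is given by the unique secant through $\mathbf m$, which requires a quadratic equation.

In regime $(3,2)$, let $\nu_i$ be the prescribed expectation of $(y-y_a)y^i/A(y)$, for $i=0,1,2$. Eliminate $u$ and the weights from the moment equations. As a function of the parameter $y$ of $v$, the objective becomes
$$
\frac{(B(y)-qA(y))(\nu_0\nu_2-\nu_1^2)}{(y-y_a)(\nu_0y^2-2\nu_1y+\nu_2)} .
$$
This rational function has degree at most three, and it is nonconstant because the optimum is unique. Its critical points solve an equation of degree at most four. Regime $(2,3)$ is symmetric, and Lemma 3(b) completes the proof. ∎

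## 5. The problem with four or more moments

### 5.1 Problem formulation and main results

**Theorem 5.**

*(a) Let $n\ge5$. Let $\Omega$ be any support interval, containing a left endpoint in $I$ if $n$ is odd. Then $Z$ is not piecewise closed form.*

*(b) Let $n=4$ and $a\in I$. Then $Z$ is not piecewise closed form on $[a,b]$ for all sufficiently small $b-a>0$. For the ordinary moments $x,x^2,x^3,x^4$, this holds on every $[a,b]$.*

### 5.2 Proof of Theorem 5

#### 5.2.1 Reduction to ordinary moments

For (a) we use regime $(n,2)$, with $x_0$ an interior point if $n$ is even and the left endpoint if $n$ is odd. For (b) we use regime $(3,3)$ on $[x_0,x_0+\varepsilon]$, with $x_0=a$.

The span of the $h_i$ has a basis $f_i=(x-x_0)^i+O((x-x_0)^{n+1})$. Substitute $x=x_0+\varepsilon y$. The rescaled functions $\varepsilon^{-i}f_i$ converge to $y^i$, uniformly on compact subsets of $\mathbb C$. The substitution changes the data and the value only by affine maps.

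Let $Z_\varepsilon$ be the rescaled value in the chosen regime. Then $Z_0$ is the algebraic function that belongs to ordinary moments.

**Lemma 9 (Persistence of the obstruction).** *If $Z_0$ has unsolvable monodromy, then $Z_\varepsilon$ is not piecewise closed form for small $\varepsilon>0$.*

*Proof.* Let $\Phi_\varepsilon$ send the free atoms and weights to $(q,\mathbf m)$. By Lemma 3, $q$ is a ratio of determinants. So $\Phi_0$ is rational, and $\Phi_\varepsilon\to\Phi_0$ locally uniformly off a hypersurface.

The map $\Phi_0$ is dominant between irreducible spaces of equal dimension. It is therefore a connected finite covering over a Zariski open set, which we may take to avoid the image of that hypersurface. Choose a general real base point in the regime and finitely many loops that generate the monodromy.

The lifts of these loops are compact, and $\Phi_0$ is nonsingular along them. By the implicit function theorem, the lifts persist for small $\varepsilon$ and induce the same permutations. Solutions with different germs of $Z_0$ have different germs of $Z_\varepsilon$.

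Thus the loops permute finitely many branches of $Z_\varepsilon$ by a group that surjects onto the monodromy group of $Z_0$. Lemma 1 excludes a closed form on any open set near the base point. ∎

#### 5.2.2 Analysis for ordinary moments

**Lemma 10 (Ordinary moments).** *The function $Z_0$ has unsolvable monodromy in regime $(n,2)$ for $n\ge5$, and in regime $(3,3)$ for $n=4$.*

*Proof.* First let $n=2k+\sigma\ge5$ with $\sigma\in\{0,1\}$. Let $\mathbf H$ be the Hankel matrix with entries $m_{i+j+\sigma}$, $0\le i,j\le k$. Put
$$
R(v)=v^\sigma\,(1,v,\dots,v^k)\,\mathbf H^{-1}(1,v,\dots,v^k)^T.
$$
The Vandermonde factorization of $\mathbf H$ shows that the right atom $v$ has weight $1/R(v)$. Feasible distributions of this shape are locally parametrized by $v$. Stationarity of $(v-q)/R(v)$ gives
$$
q=v-\frac{R(v)}{R'(v)},\qquad v=q-\frac{Z_0}{\partial_qZ_0}. \tag{4}
$$
The coefficients of $R/v^\sigma$ form the gradient of $\log\det\mathbf H$ on Hankel matrices, and the Hessian of this function is negative definite. So, up to scaling and translation, $R$ ranges over an open set of polynomials of degree $n$.

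For general $R$, the first map in (4) has degree $n$ and derivative $RR''/(R')^2$. Its $2n-2$ critical points are simple. Their critical values are distinct, as one sees by adding a large constant $c$ to $R$. The roots of $R$ are fixed points of size $O(|c|^{1/n})$. The value at a root $z$ of $R''$ is asymptotic to $-c/R'(z)$, and the numbers $R'(z)$ are distinct for general $R$.

The monodromy of $v(q)$ is therefore transitive and generated by transpositions, so it is $S_n$. By the second identity in (4), $Z_0$ has unsolvable monodromy.

Now let $n=4$, with atoms $0<u<v<1$. The condition in Lemma 3 says that the divided difference of $(x-q)_+$ at $0,u,u,v,v,1$ vanishes. Expanding it gives
$$
q(1-u)^2(3v-u)=(1-q)v^2(2+v-3u). \tag{5}
$$
In the variables $1-u$ and $v$, this equation is the sum of a quadratic and a cubic form. The forms are coprime for $q\notin\{0,\frac12,1\}$. Hence (5) is an irreducible cubic of bidegree $(3,3)$. Its only singular point is $(u,v)=(1,0)$, so it is not invariant under the exchange of $u$ and $v$.

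The hyperplane of the support is
$$\mathbb E[X(1-X)(X-u)(X-v)]=0,$$
with projective coordinates $(1:u+v:uv)$. This map is birational on (5), and a general line pulls back to a curve of bidegree $(1,1)$. Thus $\deg\Gamma_q=6$. By Theorem 1, $Z_0$ is not expressible by radicals, so its monodromy is unsolvable. ∎

#### 5.2.3 Proof of Theorem 5

Combine Lemmas 9 and 10. For ordinary moments, all bounded intervals are affinely equivalent. ∎

## 6. The 1st and exponential moment problem and the Lambert function

### 6.1 Problem formulation and main results

Let $\Omega=[0,\infty)$ and $h=e^x$; any positive rate reduces to this case by scaling. For small $q$, Guo et al. (2022, Theorem 4) express the value with the Lambert function, which Definition 1 does not admit. Beyond their threshold, the data lie in regime $(2,2)$.

A *Lambert tower* is a chain $\mathbb C(q)=K_0\subset\dots\subset K_r$ of fields of meromorphic germs with the following property. Each $K_j$ is algebraic over $K_{j-1}(w_j,e^{w_j})$, where one of $w_j$, $e^{w_j}$ and $w_je^{w_j}$ lies in $K_{j-1}$. Such towers contain all expressions built from algebraic functions, exponentials, logarithms and branches of the Lambert function.

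**Theorem 6.** *Fix any $m_1>0$ and $m_2>e^{m_1}$. On no interval of regime $(2,2)$ does $q\mapsto Z(q,\mathbf m)$ belong to a Lambert tower.*

### 6.2 Proof of Theorem 6

Suppose that $Z\in K_r$. This field is closed under differentiation. The weight of $v$ is $p=-Z'$, so $v=q+Z/p$ and $u=(m_1-pv)/(1-p)$ lie in $K_r$. So do $U=e^u$ and $V=e^v$, because they solve the nonsingular linear system
$$
(1-p)U+pV=m_2,\qquad (q+1-u)U=(q+1-v)V.
$$
The chord and tangent conditions also give
$$
u=m_1+(q+1-m_1)\frac{U-m_2}{U+V-m_2},\qquad
v=m_1+(q+1-m_1)\frac{V-m_2}{U+V-m_2}. \tag{6}
$$

Ax's theorem states that if $k\ge1$ holomorphic germs are linearly independent over $\mathbb Q$ modulo constants, then they and their exponentials generate a field of transcendence degree at least $k+1$ over $\mathbb C$. For a finite-dimensional $\mathbb Q$-space $A$ of germs modulo constants, it follows that
$$
\Delta(A)=\operatorname{trdeg}_{\mathbb C(q)}\mathbb C(q,A,e^A)-\dim A\ge0 .
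$$
Submodularity of transcendence degree gives $\Delta(A+B)+\Delta(A\cap B)\le\Delta(A)+\Delta(B)$.

Let $A_j$ be the span of $w_1,\dots,w_j$. Each new dimension adds at most one to the transcendence degree, so $\Delta(A_j)=0$. Let $B$ be the span of $u$ and $v$. Since $u,v,U,V\in K_r$, the inequality $\Delta(A_r+B)\ge0$ forces $B\subset A_r$.

On chords through $\mathbf m$, the point $v$ is an analytic function of $u\in(0,m_1)$, and it tends to infinity as $u\uparrow m_1$. Hence $\dim B=2$. By (6), $\Delta(B)=0$, and $U,V$ are algebraically independent over $\mathbb C(q)$.

Some $B\cap A_j$ has dimension one, and submodularity gives $\Delta(B\cap A_j)=0$. By (6), there are integers $(\alpha,\beta)\ne(0,0)$ for which
$$
\frac{\alpha U+\beta V-(\alpha+\beta)m_2}{U+V-m_2}\quad\text{and}\quad U^\alpha V^\beta
$$
are algebraically dependent.

The fraction is nonconstant, and its level sets form a pencil of lines containing $U+V=m_2$. The level sets of the monomial consist of lines only if $\alpha=0$, $\beta=0$ or $\alpha+\beta=0$. None of these three pencils contains $U+V=m_2$. This is a contradiction. ∎

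## 7. Conclusion

The geometry of the moment curve decides whether the newsvendor bound has a closed form. Among analytic extended complete Chebyshev systems, only conics and certain cubics give one on every bounded support. For all other systems, an implicit description such as that of Guo et al. (2022) cannot be replaced on all supports by formulas of the kind in Definition 1.

With three or four moments, a particular support may behave better than the others, and we have not classified those exceptions. Our results also concern the optimal value. The robust order quantity solves a different equation; for the 1st and 4th moments, for instance, it requires only a quartic. Theorem 1 applies to any objective, so it can also be used to test models in pricing and risk management.

## References

Arbarello, E., Cornalba, M., Griffiths, P. A., and Harris, J. (1985). *Geometry of Algebraic Curves, Volume I*. Springer.

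Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268.

Bajaj, C. (1988). The algebraic degree of geometric optimization problems. *Discrete & Computational Geometry*, 3:177–191.

Bertsimas, D. and Popescu, I. (2005). Optimal inequalities in probability theory: A convex optimization approach. *SIAM Journal on Optimization*, 15:780–804.

Chow, T. Y. (1999). What is a closed-form number? *American Mathematical Monthly*, 106:440–448.

Das, B., Dhara, A., and Natarajan, K. (2021). On the heavy-tail behavior of the distributionally robust newsvendor. *Operations Research*, 69:1077–1099.

Esterov, A. (2019). Galois theory for general systems of polynomial equations. *Compositio Mathematica*, 155:229–245.

Guo, J., He, S., Jiang, B., and Wang, Z. (2022). A unified framework for generalized moment problems: a novel primal-dual approach. arXiv:2201.01445.

He, S., Zhang, J., and Zhang, S. (2010). Bounding probability of small deviation: A fourth moment approach. *Mathematics of Operations Research*, 35:208–232.

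Jansen, K., Haezendonck, J., and Goovaerts, M. J. (1986). Upper bounds on stop-loss premiums in case of known moments up to the fourth order. *Insurance: Mathematics and Economics*, 5:315–334.

Kanel-Belov, A., Malistov, A., and Zaytsev, R. (2020). Solvability of equations in elementary functions. *Journal of Knot Theory and Its Ramifications*, 29.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Khovanskii, A. (2014). *Topological Galois Theory*. Springer.

Nie, J., Ranestad, K., and Sturmfels, B. (2010). The algebraic degree of semidefinite programming. *Mathematical Programming*, 122:379–405.

Pirola, G. P. and Schlesinger, E. (2005). Monodromy of projective curves. *Journal of Algebraic Geometry*, 14:623–642.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 201–209.

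van Eekelen, W. (2024). A generalized moment approach to sharp bounds for conditional expectations. arXiv:2401.00090.

Zilber, B. (2005). Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Annals of Pure and Applied Logic*, 132:67–95.

Zuluaga, L. F., Peña, J., and Du, D. (2009). Third-order extensions of Lo's semiparametric bound for European call options. *European Journal of Operational Research*, 198:557–570.

## Appendix: Proofs for Section 2

### Proof of Lemma 1

We use induction along the list $f_1,\dots,f_k$ of Definition 1. Entire functions of earlier terms, and primitives, continue wherever the earlier terms do. For a reciprocal, add to the thin set the zeros of all continuations of the denominator. Countably many function elements cover these continuations, by the Poincaré–Volterra theorem, so the set remains thin.

For the second statement, perturb the base point, the loops and the paths that lead to the given branches off the thin set. Each branch then ends a continued list. Let $G$ be the free group on the loops. We claim that its $j$-th derived subgroup $G^{(j)}$ fixes $f_1,\dots,f_j$.

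Only a primitive needs an argument. If $\gamma\in G^{(j-1)}$, continuation along $\gamma$ changes $f_j$ by a constant. This constant is additive in $\gamma$, so it vanishes on $G^{(j)}$. Hence $G^{(k)}$ fixes every branch. ∎

### Proof of Lemma 2

We may assume that $F''\not\equiv0$. Let $\mathcal R$ be the Riemann surface of all analytic continuations of $F$. Each point of $\mathcal R$ gives a line $y=sx+F(s)$. Call the point of this line with $x=-F'(s)$ its *focus*.

At every other point of the line, the implicit function theorem gives a holomorphic solution $s$. The pairs consisting of a point of $\mathcal R$ and a nonfocal point of its line form a connected manifold. All these solutions are therefore branches of the given function.

Enlarge the thin set $\Sigma$ of Lemma 1 so that, outside it, every branch has $s_y\ne0$ and distinct branches have distinct values. The equation $s_x+ss_y=0$ persists under continuation, so $y-sx$ remains locally a function of $s$. Thus every branch outside $\Sigma$ comes from $\mathcal R$.

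*There are at most four branches.* Suppose that $s_1,\dots,s_5$ are distinct branches at one point. We construct a loop that exchanges $s_1$ and $s_2$ and fixes the other three. By relabeling, such loops generate $S_5$, contrary to Lemma 1.

Consider the pairs in $\mathcal R^2$ whose lines meet at a single point that is the focus of neither. They form the complement of a proper analytic subset, which is connected. Move the pair and follow the intersection point, avoiding $\Sigma$. This carries $s_1$ and $s_2$ to the two roots near a value $s_*$ with $F''(s_*)\ne0$. Lemma 1 carries the other three branches along.

The foci near $s_*$ trace a smooth curve $E$ whose tangents are the lines of the family. In particular, $E$ is not a line. On a small ball $U$ centered at the focus for $s_*$, the equation has exactly two roots near $s_*$. A small loop around $E$ exchanges them.

We now arrange that $s_3$ is holomorphic at a point of $E$. Every complex line that passes close enough to the center of $U$ meets $E\cap U$. This follows from Hurwitz's theorem and the compactness of the set of lines through the center. Continue $s_3$ within $U\setminus\Sigma$ to a point that close.

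If the focus of its line lay on $E\cap U$ for all nearby points, these lines would be tangent to $E$, and $s_3$ would equal $s_1$ or $s_2$. So we may assume that the focus does not lie there. Move along the line inside $U$, avoiding its focus, to a point of $E$. The branch $s_3$ is holomorphic along this path, including at its end.

Replace $U$ by a smaller ball about that endpoint on which $s_3$ is holomorphic, and perturb the path into this ball off $\Sigma$. Repeat the construction for $s_4$ and $s_5$. A small loop around $E$ now exchanges $s_1$ and $s_2$ and fixes the other three. Returning along the same path gives the required loop.

*The curve is algebraic.* Let $N\le4$ be the number of branches. Choose $x_1\ne x_2$ such that $\Sigma$ meets each line $x=x_i$ in a countable set. The function $\psi_i=F+x_is$ on $\mathcal R$ takes all but countably many values exactly $N$ times. Since it is open, it takes no value more often.

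The set $W$ of values that $\psi_1$ takes at $N$ distinct points is thus open, with countable complement. Choose a value $c$ that $\psi_2$ takes at $N$ distinct points, all lying over $W$. Outside small neighborhoods of these points, $1/(\psi_2-c)$ is bounded.

Its elementary symmetric functions over the fibers of $\psi_1$ are meromorphic on $W$ and bounded near the closed countable set $\mathbb P^1\setminus W$. Such a set is removable for bounded holomorphic functions, so the symmetric functions are rational. Hence $\psi_1$ and $\psi_2$ are algebraically dependent, and $F$ is algebraic. Its graph meets a general line in $N$ points, so it has degree $N$. ∎
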